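# Learning Approximate Nash Equilibria with Limited Behavior Rules and Short Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study players who never experiment with arbitrary actions: each repeats an action she remembers, or replies to what she remembers of the others. Fix the number of players, and let each have at most $N$ actions and payoffs in $[0,1]$. In every such game and from every initial history, repetition and $\epsilon$-best replies to recent frequencies can lead those frequencies to an $\epsilon$-Nash equilibrium, with a window of $O(\epsilon^{-2}\log(N/\epsilon))$ periods. If players choose at random among the permitted actions and follow a simple inertia convention, which doubles the recall, the frequencies settle at such an equilibrium almost surely. For two players, large $N$ and $N^{-1/10}\le\epsilon\le 1/24$, the order of the window is optimal.

Suppose instead that replies must be exact best replies to beliefs over remembered actions. For fixed $\epsilon$, the same conclusions hold in every game with a window of $O(\sqrt N\log N)$. After independent Gaussian payoff shocks of small standard deviation $\rho$, they hold with high probability with a window of $O(\rho^{-2}\log^3N)$.

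JEL classification numbers: C72, C73.

Key words: learning, behavior rule, bounded memory, tracing procedure, Nash equilibrium.

## 1 Introduction

Can players find a Nash equilibrium if they only take actions for which recent experience gives them a reason? Fujiwara-Greve and Nielsen [9] isolate this question by excluding experimentation. They combine a conservative rule, which repeats a past action, with rules that best reply to past actions. With one-period memory, play reaches a minimal weak-curb set, which may support no equilibrium. They also show that, for any finite memory and depth of reasoning, some game traps the players away from its unique equilibrium. They conclude that the payoffs must supply an incentive to explore.

We show that, up to a small payoff error, every game supplies that incentive, and that a short memory is enough to act on it. Every trap contains an approximate equilibrium once the window of remembered play has the length in Table 1. No forward-looking reasoning is needed, and no player needs to know another's payoffs.

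| Rule used with the conservative rule | Games | Sufficient window |
|---|---|---|
| $\epsilon$-best reply to recent frequencies | all | $O(\log N)$ |
| exact best reply to a belief over remembered actions | all | $O(\sqrt N\log N)$ |
| exact best reply to a belief over remembered actions | any game after small Gaussian shocks of size $\rho$, with high probability | $O(\rho^{-2}\log^3N)$ |

Table 1: Reaching an $\epsilon$-equilibrium ($N$ actions; $\epsilon$ and the number of players fixed)

A logarithmic window is already needed to *represent* an approximate equilibrium as a list of past plays. The first line says that a window of the same order is enough to *find* one, without experimenting.

The difficulty is forgetting. With a memory of order $N$, players could keep every action they have met until their actions are closed under best replies. With a short memory they must discard actions, and may then go around in circles. Our proofs show what to keep. The conservative rule preserves one old action profile, the *anchor*. Varying the weight of the anchor in beliefs produces a connected set of beliefs that ends at an equilibrium. Along this set, every other action in use is a best reply, so it can be recovered when it is needed. Sampling then shortens the memory for approximate replies. Exact replies need a further argument, because sampling breaks ties.

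The results have limits. They concern each player's action frequencies over a window. For exact replies in arbitrary games, we do not know whether $\sqrt N$ can be replaced by a power of $\log N$. We bound the convergence time only for one specially designed process.

We now compare our results with earlier work. Without experimentation, Young [21] obtains convergence to equilibrium in weakly acyclic games. Hurkens [15] obtains convergence to a minimal curb set (Basu and Weibull [3]) when memory is long enough, but that set may be the whole game. Johnston et al. [16] treat typical games that have a pure equilibrium.

Results for all games give the players more freedom. Hart and Mas-Colell [11] obtain almost sure convergence of frequencies to an $\epsilon$-equilibrium with finite recall, by random search over all actions. Theirs is the closest result, and we borrow their stopping device. Foster and Young [8] use randomly drawn hypotheses. Foster and Hart [7] use calibrated forecasts, which need not be confined to remembered actions. The paths to equilibrium of Yongacoglu et al. [20] let an unsatisfied player switch to any strategy. To our knowledge, no earlier result reaches approximate Nash equilibrium in all finite games by repetition and replies to remembered actions, with memory sublinear in $N$.

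Two classical tools enter the proofs. The first is Harsanyi's tracing procedure [10]; see van den Elzen and Talman [19] for a related adjustment process, and Herings [13] for its treatment by Browder's theorem. The second is sampling from mixed strategies, as in Althöfer [1], Lipton et al. [17] and Babichenko et al. [2]. These authors sample a single strategy profile, whereas we need a sequence of samples, each obtainable from the one before.

Section 2 gives examples. Section 3 states the model and the main results, and Section 4 treats speed. The longer proofs are in the Appendix.

## 2 Motivating Examples

**Example 1: A trap that contains an approximate equilibrium.**

Proposition 2 of [9] uses games of the following kind. Each player has $k+1$ actions arranged in a cycle, and one outside action. Within the cycle, player 1 earns 1 by matching player 2, player 2 earns 1 by being one step ahead, and all other payoffs are 0. Against the cycle, the outside action gives player 1 a payoff $y\in(\frac1{k+1},\frac1k)$, and gives player 2 a negative payoff. The unique equilibrium is the pair of outside actions.

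No belief over $k$ or fewer cycle actions justifies leaving the cycle. Yet when both players mix uniformly over the cycle, neither can gain more than $1/(k(k+1))$. The trap is thus very nearly an equilibrium.

**Example 2: Keeping an anchor.**

The next game is also from [9]. With one-period memory, repetition and best replies to the last action never leave $\{A,B\}\times\{a,b\}$.

| P1 \ P2 | a | b | c |
|---|---|---|---|
| A | 4, 0 | 0, 4 | 0, 0 |
| B | 0, 4 | 4, 0 | 0, 0 |
| C | 3, 0 | 3, 0 | 1, 1 |

Table 2

Take $(A,a)$ as the anchor. Consider frequencies in which a share $1-\lambda$ is reserved for the anchor and the rest consists of best replies. The rows of Table 3, and the segments between consecutive rows, have this property.

| $\lambda$ | frequencies of $A,B,C$ | frequencies of $a,b,c$ |
|---|---|---|
| 0 | 1, 0, 0 | 1, 0, 0 |
| 1/4 | 1, 0, 0 | 3/4, 1/4, 0 |
| 1/4 | 3/4, 0, 1/4 | 3/4, 1/4, 0 |
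| 3/4 | 1/4, 0, 3/4 | 1/4, 3/4, 0 |
| 3/4 | 1/4, 1/4, 1/2 | 1/4, 3/4, 0 |
| 5/6 | 1/6, 1/6, 2/3 | 1/4, 3/4, 0 |
| 5/6 | 1/6, 1/6, 2/3 | 1/6, 2/3, 1/6 |
| 4/5 | 1/5, 0, 4/5 | 1/5, 7/10, 1/10 |
| 4/5 | 1/5, 0, 4/5 | 1/5, 0, 4/5 |
| 1 | 0, 0, 1 | 0, 0, 1 |

Table 3: A path from the anchor to the equilibrium

On one segment the share of $A$ rises from $1/6$ to $1/5$, although $A$ is far from a best reply. The conservative rule makes this move possible.

**Example 3: Why exact replies are harder.**

Let two players earn 1 if they choose the same one of $N$ actions, and 0 otherwise. Against the uniform distribution, every action is a best reply. Against a uniform sample of $m$ distinct actions, the forgotten actions are still $(1/m)$-best replies. But they are not exact best replies to any belief over the sample. For exact optimizers, forgetting can be irreversible.

## 3 Possibility of Learning with Short Memory

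### 3.1 Model

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ with $|A_i|\le N$, where $N\ge3$. Let $A=\prod_iA_i$ and $\Sigma=\prod_i\Delta(A_i)$. The payoffs $u_i:A\to[0,1]$ are extended to $\Sigma$ by expectation. Throughout, $0<\epsilon<1$ and logarithms are natural. For $x\in\Sigma$ and $\delta\ge 0$, let

$$BR_i^\delta(x)=\{a_i\in A_i\mid u_i(a_i,x_{-i})\ge\max_{b_i}u_i(b_i,x_{-i})-\delta\}.$$

We call $x$ an *$\epsilon$-equilibrium* if $\operatorname{supp}x_i\subset BR^\epsilon_i(x)$ for all $i$. This is the stronger, "well-supported" notion.

The game is played repeatedly and actions are observed. The *window* is the list $X=(X^1,\dots,X^m)\in A^m$ of the last $m$ action profiles, oldest first. The initial history is arbitrary. Let $f_i(X)$ be the frequency distribution of player $i$'s actions in $X$, and let $f(X)=(f_1(X),\dots,f_n(X))$. We consider three behavior rules, with names adapted from [9].

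**S0 rule (conservative):** Play one of your own actions in the window.

**S1($\epsilon$) rule (adaptive):** Play an action in $BR_i^\epsilon(f(X))$.

**M1 rule (exact reply to a mixed belief):** Play an action in $BR^0_i(x)$, for some $x\in\Sigma$ with $\operatorname{supp}x_j\subset\operatorname{supp}f_j(X)$ for all $j\ne i$.

The last rule is that of Hurkens [15]. Given a set $B$ of rules, an action is *permitted* if some rule in $B$ allows it.

**Def.** $B$ *reaches $\epsilon$-equilibrium with window $m$* if, from every window, some finite sequence of permitted action profiles leads to a window $X$ such that $f(X)$ is an $\epsilon$-equilibrium.

A process is *diverse* if it uses only permitted actions and there is $p>0$ such that, after every history, every permitted profile has probability at least $p$.

To let play stop at a mixed equilibrium, we add a convention adapted from [11]. It requires recall of $2m$ periods. A player is *content* if the last $m$ profiles repeat the preceding $m$, and all her actions in the window belong to $BR^\epsilon_i(f(X))$. In a *diverse process with inertia*, a content player repeats her action of $m$ periods ago. The other players use permitted actions, and every combination of these has probability at least $p$. For example, they may choose independently and uniformly among their permitted actions.

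**Lemma 1** *Let $B$ be $\{S0,S1(\epsilon)\}$ or $\{S0,M1\}$, and suppose that $B$ reaches $\epsilon$-equilibrium with window $m$. Then the following hold almost surely.*

*(a) In every diverse process, the window frequencies form an $\epsilon$-equilibrium infinitely often.*

*(b) In every diverse process with inertia, the window frequencies are eventually constant and form an $\epsilon$-equilibrium.*

*(c) If a pure profile $a^*$ is the only $\epsilon$-equilibrium, every diverse process eventually plays $a^*$ forever.*

Proof: See Appendix.

A population reading is useful. Let each role consist of $m$ agents who keep their actions for life, with the oldest replaced in each period. Under random matching, $f(X)$ is the mixed profile that is actually played, and (b) says that it becomes an $\epsilon$-equilibrium.

### 3.2 Convergence with logarithmic memory

Below, $C$ denotes a sufficiently large absolute constant.

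**Proposition 1** *In every game, $\{S0,S1(\epsilon)\}$ reaches $\epsilon$-equilibrium with any window*

$$m\ge C\left(\frac{\log(nN/\epsilon)}{\epsilon^2}+\frac n\epsilon\right).\tag{1}$$

Proof: See Appendix. Example 2 illustrates the path that is used.

There is no assumption of genericity or acyclicity, and the game need not have a pure equilibrium. For two players, the order in (1) cannot be improved by any choice of rules, in the following range.

**Remark 1** *Let $N$ be sufficiently large and $N^{-1/10}\le\epsilon\le1/24$. There is an $N\times N$ constant-sum game in which no window of length $m\le\epsilon^{-2}(\log N)/5760$ has frequencies that form an $\epsilon$-equilibrium.*

Lower bounds of this kind are known [1], [6]. The Appendix includes a short proof for completeness.

### 3.3 Exact best replies in arbitrary games

Under S0 and M1, an action can enter the window only as an exact best reply to remembered actions. In particular, play never leaves a curb set that contains the window.

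**Proposition 2** *In every game, $\{S0,M1\}$ reaches $\epsilon$-equilibrium with any window*

$$m\ge C\left(\frac{n\sqrt N}{\epsilon}+\frac1{\epsilon^2}\right)\log(nN).$$

Proof: See Appendix.

Exact optimizers can follow a path like that of Example 2 as long as few actions are tied. When many are tied, the players keep a few of them permanently and start again from the anchor. The new path is that of an auxiliary game in which the kept actions earn a small bonus. This removes the large tie, and each new action is still an exact best reply in the true game. We show that, for fixed $n$ and $\epsilon$, it is enough to keep $O(\sqrt N\log N)$ actions.

### 3.4 Exact best replies in perturbed games

Small payoff shocks remove large ties from the relevant part of the path.

**Proposition 3** *Take any game and $0<\rho\le(n\log N)^{-1/2}$. Add to every payoff, once and for all, an independent normal shock with mean $0$ and standard deviation $\rho$. With probability at least $1-1/N$, $\{S0,M1\}$ reaches $\epsilon$-equilibrium in the perturbed game with any window*

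$$m\ge C_n\,\rho^{-2}\epsilon^{-2(n-1)}\log^3N,$$

*where $C_n$ depends only on $n$.*

Proof: See Appendix.

Here the anchor has a second use. While it keeps some weight in beliefs, the shocks to the payoffs against it do not average out. They limit the number of best replies at all such beliefs simultaneously.

## 4 Speed of Learning

Lemma 1 gives no useful bound on waiting times. If the players share a clock and a protocol, the two rules of Proposition 1 can be used at a speed comparable to exhaustive search.

**Proposition 4** *Let $m$ satisfy (1). There is a process with a common clock, in which each player knows only her own payoffs and uses only S1($\epsilon$) on the last $m$ periods and S0 on the last $2m+4$ periods, with the following property. In every game, after an expected time $N^{O(nm)}$, play repeats forever a list of $m$ profiles whose frequencies form an $\epsilon$-equilibrium.*

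Proof: See Appendix.

For two players, fixed $\epsilon$ and the smallest $m$ allowed by (1), the time is $N^{O(\log N)}$. This is the order of the exhaustive search of Lipton et al. [17].

## APPENDIX

**Proof of Lemma 1:** Call a window *good* if its frequencies form an $\epsilon$-equilibrium.

(a) There are finitely many windows. Hence, after any history, a good window occurs within a bounded time with probability bounded away from zero.

(b) Call the last $2m$ profiles the state, and call the state periodic if its two halves coincide. Repeating the profile of $m$ periods ago always has probability at least $p$, and it preserves the frequencies. After $m$ such repetitions the state is periodic. If everyone is content, everyone remains content forever.

Suppose that the state is periodic and player $i$ is not content. She has a permitted action different from the one she played $m$ periods ago. If she has two distinct actions in the window, S0 provides it. Otherwise her only action in the window is not an $\epsilon$-best reply, and an exact best reply to $f(X)$ provides it. Let her play this action while the others repeat, and let $w_0$ be the resulting window.

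Take a shortest permitted path $w_0,\dots,w_\ell$ to a good window. Its windows are distinct. For $s<m$, the state at $w_s$ is not periodic, because the deviation is among the last $m$ periods. For $s\ge m$, it is not periodic because $w_s\ne w_{s-m}$. So nobody is content along the path, and it can be followed. After $m$ further repetitions everyone is content. The whole sequence has bounded length and each step has probability at least $p$, which proves (b).

(c) A Nash equilibrium exists, so $a^*$ is one. If some $b_i\ne a_i^*$ belonged to $BR_i^\epsilon(a^*)$, giving it a small weight would produce another $\epsilon$-equilibrium. Hence $a^*$ is the only permitted profile at the constant window $a^*$. By (a), this window is reached. ■

**Preliminaries.** For $x,y\in\Sigma$ put

$$d(x,y)=\max_{i,a_i}|u_i(a_i,x_{-i})-u_i(a_i,y_{-i})|,\qquad \|x-y\|=\tfrac12\sum_j\|x_j-y_j\|_1 .$$

Changing one player's strategy at a time shows that $d(x,y)\le\|x-y\|$. Also,

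$$d(x,y)\le\gamma\quad\Longrightarrow\quad BR_i^\delta(x)\subset BR_i^{\delta+2\gamma}(y).\tag{2}$$

The anchor $a^0$ is the last profile of the initial window. For $z=(\lambda,\sigma)\in[0,1]\times\Sigma$, define $x(z)\in\Sigma$ by $x_i(z)=(1-\lambda)a_i^0+\lambda\sigma_i$. Given bonuses $\beta_i:A_i\to\mathbb R$, let $B_i(z)$ be the set of maximizers of

$$g_i(z)(a_i)=u_i(a_i,x_{-i}(z))+\beta_i(a_i).$$

**Lemma 2** *For every $\tau\in(0,1]$ there is a connected set $\Gamma\subset[0,\tau]\times\Sigma$, containing points with $\lambda=0$ and with $\lambda=\tau$, on which $\operatorname{supp}\sigma_i\subset B_i(z)$ for all $i$.*

Proof: Browder's theorem [5], [13] states that, if $\Sigma$ is a nonempty compact convex subset of Euclidean space and $F:[0,\tau]\times\Sigma\to\Sigma$ is continuous, then $\{(\lambda,\sigma)\mid F(\lambda,\sigma)=\sigma\}$ has a connected component meeting both $\lambda=0$ and $\lambda=\tau$. Let $F_i(z)$ be the Euclidean projection of $\sigma_i+g_i(z)$ onto $\Delta(A_i)$. Then $F_i(z)=\sigma_i$ if and only if $g_i(z)\cdot(y-\sigma_i)\le0$ for all $y\in\Delta(A_i)$. This is the required inclusion. ■

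**Lemma 3** *Let $Y\in A^k$ be a random list whose $nk$ entries are independent, and let $\bar x=E f(Y)$. Then $P[d(f(Y),\bar x)>\gamma]\le2nNe^{-2k\gamma^2}$.*

Proof: This is Hoeffding's averaging argument [14]. Fix $i$ and $a_i$. The variable $U=u_i(a_i,f_{-i}(Y))$ has mean $u_i(a_i,\bar x_{-i})$. It is the average, over all shifts $s\in(\mathbb Z/k)^{n-1}$, of

$$U_s=\frac1k\sum_{r\in\mathbb Z/k}u_i\big(a_i,(Y_j^{r+s_j})_{j\ne i}\big).$$

For fixed $s$, the $k$ summands are independent and lie in $[0,1]$. So $Ee^{t(U_s-EU_s)}\le e^{t^2/(8k)}$ for all real $t$. By convexity, $U$ satisfies the same bound. Hence $P[|U-EU|>\gamma]\le2e^{-2k\gamma^2}$. Sum over $i$ and $a_i$. ■

Order the $nm$ entries of a list in $A^m$ by date, and within a date by player. A *hybrid* of $(X,X')$ takes an initial segment of its entries from $X'$ and the rest from $X$. There are at most $nm+1$ hybrids, including $X$ and $X'$.

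**Lemma 4** *Under (1), there are lists $X_0,\dots,X_R\in A^m$ and product sets $S^0,\dots,S^R\subset A$ such that:*

*(i) $X_0=(a^0,\dots,a^0)$, and $X_r$ begins with $a^0$ for every $r<R$;*

*(ii) player $i$'s entries in $X_r$ lie in $S_i^r\cup\{a_i^0\}$, and her entries in $X_R$ lie in $S_i^R$;*

*(iii) $S_i^r\cup S_i^{r+1}\subset BR_i^{\epsilon/2}(f(Y))$ for all $i$, all $r<R$ and every hybrid $Y$ of $(X_r,X_{r+1})$.*

Proof: Let $\gamma=\epsilon/12$. For large $C$, (1) implies

$$n/m\le\gamma,\qquad (nm+1)\,2nNe^{-2m\gamma^2}\le1/8.$$

Step 1: A chain of beliefs.

Apply Lemma 2 with zero bonuses and $\tau=1$. Since $\Gamma$ is connected, it contains points $z^r=(\lambda^r,\sigma^r)$, $r=0,\dots,R$, with $\lambda^0=0$ and $\lambda^R=1$, such that $x^r=x(z^r)$ satisfies $\|x^r-x^{r+1}\|\le\gamma$. Put $S_i^r=\operatorname{supp}\sigma_i^r$. Then $S_i^r\subset BR_i^0(x^r)$. //

Step 2: Random lists.

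Draw all entries of all lists independently, player $i$'s entries in $X_r$ from $x_i^r$. For $r<R$, overwrite the first profile by $a^0$. Then (i) and (ii) hold.

For each hybrid $Y$ of $(X_r,X_{r+1})$, the mean of $f(Y)$ is within $\gamma+n/m\le2\gamma$ of both $x^r$ and $x^{r+1}$ in the norm $\|\cdot\|$. Call the pair *bad* if, for some hybrid, $f(Y)$ is at $d$-distance more than $3\gamma$ from $x^r$ or from $x^{r+1}$. By Lemma 3, each pair is bad with probability at most $1/8$. By (2), a pair that is not bad satisfies (iii). //

Step 3: Choosing all the lists.

We have no bound on $R$, so we choose the lists one after another. For $r<R$, call a realization of $X_r$ *promising* if, given it, the pair $(X_r,X_{r+1})$ is bad with probability at most $1/2$. By Markov's inequality, $X_r$ fails to be promising with probability at most $1/4$. The list $X_0$ is deterministic, so it is promising.

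Given a promising $X_r$, there is probability at least $1/2-1/4$ that the pair is not bad and that $X_{r+1}$ is promising. (The last requirement is dropped when $r+1=R$.) Choose such a realization and continue. ■

**Proof of Proposition 1:** By S0, the players can repeat $a^0$ until the window is $X_0$. Suppose that the window is $X_r$ with $r<R$, and let them play the profiles of $X_{r+1}$ in order. Before each of these periods, the window is a cyclic rearrangement of a hybrid. By (iii), every action in $S_i^{r+1}$ is then permitted by S1($\epsilon$).

By (ii), the only other action that may be needed is $a_i^0$, and only when $r+1<R$. In that case both lists begin with $a^0$. So $a^0$ is in the window throughout, and S0 permits it. Thus the window $X_R$ can be reached. By (ii) and (iii), $f(X_R)$ is an $(\epsilon/2)$-equilibrium. ■

**Proof of Remark 1:** Let $\xi$ be an $N\times N$ matrix of independent uniform signs. Put $u_1=(1+\xi)/2$ and $u_2=1-u_1$. With probability at least $1-Ne^{-N\epsilon^2/2}$, every row of $\xi$ has average at most $\epsilon$, so the value of $\xi$ is at most $\epsilon$. Then every $\epsilon$-equilibrium $(x,y)$ satisfies

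$$\max_a(\xi y)_a\le x^{\top}\xi y+2\epsilon\le\min_b(x^\top\xi)_b+4\epsilon\le5\epsilon.$$

Let $k=\lfloor\epsilon^{-2}(\log N)/5760\rfloor$ and $\theta=12\epsilon$. Fix the frequencies $y$ of a list of at most $k$ columns, and a set of $k$ columns containing its support. Let $j=\lceil k(1+\theta)/2\rceil$. By the standard entropy bound on binomial coefficients, row $a$ has exactly $j$ plus signs on this set with probability at least

$$\frac{e^{-k(2j/k-1)^2}}{k+1}\ge\frac{e^{-4k\theta^2}}{k+1}\ge\frac{N^{-1/10}}{k+1}.$$

Given this event, $(\xi y)_a$ has mean at least $\theta$ by symmetry, and it is at most 1. So it is at least $\theta/2=6\epsilon$ with conditional probability at least $6\epsilon$. For large $N$, it follows that $P[(\xi y)_a\ge6\epsilon]\ge N^{-1/2}$.

The rows are independent, and there are at most $2N^k$ choices of $y$. Since $2N^ke^{-\sqrt N}\to0$ uniformly over the range of $\epsilon$, some matrix has value at most $\epsilon$ and has $\max_a(\xi y)_a\ge6\epsilon$ for all these $y$. ■

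**Preliminaries for exact replies.** Let $h,K\ge1$ be integers, $L=h+K$ and $m\ge2L$. A nonempty product set $W\subset A$ is *displayed* if each player $i$ has played every action of $W_i$ in the last $L$ periods.

Let $W'$ be a nonempty product set with $|W_i'|\le L$ for all $i$. Suppose that every action in $W_i'\setminus W_i$ is an exact best reply to some belief in $\Sigma$ supported on $W$. We then call $W\to W'$ a *move*. If $W$ is displayed, S0 and M1 can display $W'$ in the next $L$ periods, because the preceding $L$ periods stay in the window meanwhile.

Fix $\delta\ge0$ and sets $H_i\ni a_i^0$ with $|H_i|\le h$. Let the bonus $\beta_i$ equal $\delta$ on $H_i$ and zero elsewhere. An action that is maximal without a bonus is a true best reply:

$$B_i(z)\setminus H_i\subset BR_i^0(x(z)).\tag{3}$$

Put $W_i(z)=H_i\cup\operatorname{supp}x_i(z)$. Call $z$ *crowded* if $|B_i(z)\setminus H_i|>K$ for some $i$.

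**Lemma 5** *Let $\Gamma$ be as in Lemma 2. There is $z=(\lambda,\sigma)\in\Gamma$ such that a sequence of moves leads from $H$ to $W(z)$, and either $\lambda=\tau$ or $z$ is crowded.*

Proof: Let $\Gamma'$ be the set of $z\in\Gamma$ such that moves lead from $H$ to $W(z)$. It contains the points with $\lambda=0$. By continuity, each $z$ has a neighborhood $U_z$ in $\Gamma$ such that

$$B_i(z')\subset B_i(z)\quad\text{and}\quad W_i(z')\supset W_i(z)\qquad\text{for all }i\text{ and }z'\in U_z.$$

If $z'\in U_z\cap\Gamma'$, then $W(z')\to W(z)$ is a move, so $z\in\Gamma'$. Thus $\Gamma'$ is closed in $\Gamma$.

Suppose that no point of $\Gamma'$ is crowded. For $z\in\Gamma'$ and $z'\in U_z$,

$$W_i(z')\setminus H_i\subset B_i(z')\setminus H_i\subset B_i(z)\setminus H_i.$$

The last set has at most $K$ elements. By (3) they are exact best replies to $x(z)$, which is supported on $W(z)$. So $W(z)\to W(z')$ is a move, and $\Gamma'$ is open in $\Gamma$. By connectedness $\Gamma'=\Gamma$, which contains a point with $\lambda=\tau$. ■

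**Lemma 6** *Suppose that the support of an $(\epsilon/2)$-equilibrium $\sigma$ is displayed, and that $m\ge8\epsilon^{-2}\log(4nN)$. Then S0 can lead to a window whose frequencies form an $\epsilon$-equilibrium.*

Proof: By Lemma 3, some list $Y\in A^m$ with entries in the support of $\sigma$ has $d(f(Y),\sigma)\le\epsilon/4$. By (2), $f(Y)$ is an $\epsilon$-equilibrium. Each player reorders her entries so that her distinct actions come first, which does not change $f(Y)$. She has at most $L$ distinct actions, so she can play them while the display is still in the window. Her remaining entries are repetitions of these. ■

**Proof of Proposition 2:** Take $\delta=\epsilon/2$ and $\tau=1$. Put

$$k=\lceil50\epsilon^{-2}\log(4nN)\rceil,\quad \Lambda=\log(3nN^{nk}),\quad K=\lceil\sqrt{nN\Lambda}\,\rceil,\quad h=3K+1.$$

For large $C$, the assumption on $m$ gives $m\ge2(h+K)$ and the inequality in Lemma 6.

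Step 1: There is a family $\mathcal D$ of at most $nN^{nk}$ pairs $(i,D)$, with $D\subset A_i$, that does not depend on $H$ and has the following property. Whenever $B_i(z)\setminus H_i$ is nonempty, some $(i,D)\in\mathcal D$ satisfies $B_i(z)\setminus H_i\subset D$ and $D\cap H_i=\emptyset$.

Proof: Take the sets $D=BR_i^{2\delta/5}(f(Y))$ for $Y\in A^k$. Given $z$, Lemma 3 yields $Y$ with $d(f(Y),x(z))\le\delta/5$. By (2) and (3),

$$B_i(z)\setminus H_i\subset D\subset BR_i^{4\delta/5}(x(z)).$$

Some action without a bonus is maximal, so every action in $H_i$ loses at least $\delta$ against $x(z)$. Hence $D\cap H_i=\emptyset$. //

Step 2: A procedure for choosing $H$.

For each $H$ with $a_i^0\in H_i$ and $|H_i|\le h$, fix a point $z(H)$ given by Lemma 5. If it has $\lambda<1$, it is crowded. In that case, also fix a player $i$ and a set $O(H)\subset B_i(z(H))\setminus H_i$ of $K$ *offered* actions.

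As in the random construction of hitting sets [12], mark every action of every player independently with probability $q=\min\{1,\sqrt{\Lambda/(nN)}\}$. Start with $H=\{a^0\}$ and repeat the following.

- If $z(H)$ has $\lambda=1$, stop with success.
- Otherwise add the marked elements of $O(H)$ to $H_i$. Stop with failure if there are none, or if $|H_i|$ now exceeds $h$.

The procedure stops, because $H$ grows at each stage that does not stop it. Each stage that does not fail can be carried out by moves. They lead from $H$ to $W(z(H))$, and by (3) one more move leads to the enlarged $H$. //

Step 3: Some marking gives success.

Proof: The expected number of marked actions is at most $qnN\le K$. So $|H_i|$ exceeds $h$ for some $i$ with probability at most $1/3$.

Suppose that the procedure fails because $O(H)$ has no marked element. Take $(i,D)$ from Step 1. Every marked action offered earlier to player $i$ lies in $H_i$, and hence outside $D$. So at least $K$ distinct actions of $D$ have been offered, and none of them is marked.

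Reveal each mark only when its action is first offered. The next offer depends only on marks already revealed. Hence, for fixed $(i,D)$, the probability that at least $K$ actions of $D$ are offered and the first $K$ are unmarked is at most $(1-q)^K\le e^{-\Lambda}$. The sum over $\mathcal D$ is at most $1/3$. So the total probability of failure is at most $2/3$. //

Fix a successful marking. The set $\{a^0\}$ is displayed initially, and moves lead from it to $W(1,\sigma)$, where $\operatorname{supp}\sigma_i\subset B_i(1,\sigma)$ for all $i$. The bonuses lie in $[0,\epsilon/2]$, so $\sigma$ is an $(\epsilon/2)$-equilibrium. Lemma 6 completes the proof. ■

**Proof of Proposition 3:** Write $\tilde u=u+\rho\xi$, where $\xi$ has independent standard normal entries. Put

$$\eta=\frac{\epsilon}{28n},\qquad\omega=\eta^{n-1},\qquad\theta=\frac1{e(2+2\sqrt{\log N})},$$

$$k=\left\lceil\frac{128\log(4N)}{(\rho\theta\omega)^2}\right\rceil,\qquad K=2\lceil\log(4n)+n(k+1)\log N\rceil.$$

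Step 1 is an isolation estimate in the spirit of [18].

Step 1: Let $V_a=v_a+\xi_a$ for at most $N$ indices $a$, where the $v_a$ are constants and the $\xi_a$ are independent standard normal. The probability that more than $K$ of the $V_a$ are within $\theta$ of their maximum is at most $2e^{-K/2}$.

Proof: We may assume that there are more than $K$ indices. Condition on the set $T$ of indices of the $K$ largest values, and on all the other values. Let $s$ be the largest of those other values. The $V_a$ with $a\in T$ are then independent, each conditioned to exceed $s$. The event in question requires all of them to be at most $s+\theta$.

The hazard rate of the standard normal distribution at $t$ is at most $1+\max\{t,0\}$; see [4]. So, if $s-v_a\le2\sqrt{\log N}$, then

$$P[V_a\le s+\theta\mid V_a>s]\le\theta(2+2\sqrt{\log N})=1/e.$$

If this case applies to at least $K/2$ indices in $T$, the conditional probability of the event is at most $e^{-K/2}$. Otherwise at least $K/2$ of the $\xi_a$ exceed $2\sqrt{\log N}$. That has unconditional probability at most $N^{K/2}(N^{-2})^{K/2}\le e^{-K/2}$. //

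Step 2: With probability at least $1-1/N$, all perturbed payoffs lie in $[-3,4]$, and no player has more than $K$ exact best replies to any belief that gives some profile of her opponents probability at least $\omega$.

Proof: Some shock exceeds 3 in absolute value with probability at most $2nN^nN^{-9n/2}\le1/(2N)$.

Fix $i$ and $b\in A_{-i}$. Condition on player $i$'s shocks against all profiles other than $b$, and suppose that they are at most 3 in absolute value. Let $Q\subset\mathbb R^{A_i}$ consist of zero and the vectors $\tilde u_i(\cdot,c)/\omega$ for $c\ne b$. If a belief gives $b$ probability $w\ge\omega$, its payoff vector divided by $w$ equals $\tilde u_i(\cdot,b)+y$ for some $y$ in the convex hull of $Q$.

The coordinates of points of $Q$ lie in $[-4/\omega,4/\omega]$. Sample $k$ points of $Q$ independently from a distribution with mean $y$. By Hoeffding's inequality, their average differs from $y$ by more than $\rho\theta/2$ in some coordinate with probability at most $2Ne^{-k(\rho\theta\omega)^2/128}<1$. So some average $y'$ of $k$ points of $Q$ is within $\rho\theta/2$ of $y$ in every coordinate.

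If the belief has more than $K$ best replies, then more than $K$ coordinates of $\tilde u_i(\cdot,b)+y'$ are within $\rho\theta$ of the largest. There are at most $N^{nk}$ averages $y'$, and they do not depend on the shocks against $b$. Divide by $\rho$, apply Step 1, and sum over $y'$, $b$ and $i$. The total probability is at most

$$2nN^{n-1+nk}e^{-K/2}\le1/(2N).\quad //$$

Step 3: Following the path.

On the event of Step 2, work with the payoffs $(\tilde u+3)/7\in[0,1]$ and the tolerance $\epsilon'=\epsilon/7$. Take $H=\{a^0\}$, $h=1$, $\delta=0$ and $\tau=1-\eta$. We have $K=O(n\rho^{-2}\omega^{-2}\log^3N)$. So, for large $C_n$, the assumption on $m$ gives $m\ge2(K+1)$ and the inequality in Lemma 6 for $\epsilon'$.

For $z\in\Gamma$, the belief $x_{-i}(z)$ gives $a^0_{-i}$ probability at least $\omega$. By Step 2, no point of $\Gamma$ is crowded. By Lemma 5, the players can display $W(z)$ for some $z=(1-\eta,\sigma)\in\Gamma$, and this set contains the support of $\sigma$. Since $d(x(z),\sigma)\le n\eta=\epsilon'/4$, (2) shows that $\sigma$ is an $(\epsilon'/2)$-equilibrium. Lemma 6 gives an $\epsilon'$-equilibrium of the rescaled game, which is an $\epsilon$-equilibrium of the perturbed game. ■

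**Proof of Proposition 4:** Call $X\in A^m$ *consistent* if, for each $i$, all of player $i$'s entries lie in $\{a_i^0\}\cup BR_i^{\epsilon/2}(f(X))$. Two consistent lists are *neighbors* if they differ in one entry. Let $\mathcal V$ be the connected component of the constant list $(a^0,\dots,a^0)$. All hybrids in Lemma 4 are consistent. Hence $\mathcal V$ contains a list whose frequencies form an $\epsilon$-equilibrium.

Step 1: The process.

Play proceeds in rounds of $2m+4$ periods. Each round has a current list $X\in\mathcal V$, initially the constant one. The clock designates one of the $nm$ entries, in cyclic order. Let $i$ be the player to whom that entry belongs. A round has six parts.

1. Everyone plays her anchor action.
2. The players play the list $X$.
3. Each player $j$ with an entry outside $BR_j^\epsilon(f(X))$ plays an exact best reply to $f(X)$. By consistency that entry is $a_j^0$, so the reply differs from $a_j^0$. The others play their anchor actions. If $a^0$ is observed, the rounds end and $X$ is repeated forever.
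4. The players play $X$ again.
5. Player $i$ privately draws $b$ uniformly from $A_i$. She plays it if $b\in\{a_i^0\}\cup BR_i^{\epsilon/2}(f(X))$, and otherwise plays the designated entry of $X$. The others play their anchor actions. Let $X'$ be $X$ with the designated entry replaced by the action she played.
6. Each player with an entry in $X'$ that violates consistency plays such an entry. The others play their anchor actions. If $a^0$ is observed, $X'$ becomes the current list. Otherwise $X$ is kept.

Every action played is either among the player's own actions of the last $2m+4$ periods, or an $\epsilon$-best reply to the frequencies of the last $m$ periods. Each player uses only her own payoffs. The rounds end exactly when $f(X)$ is an $\epsilon$-equilibrium. //

Step 2: The waiting time.

Ignore the stopping test. Player $i$'s best replies do not depend on her own frequencies. Hence the draw $b$ is adopted if and only if substituting it gives a consistent list. The transition matrix of a round on $\mathcal V$ is therefore symmetric, and its diagonal entries and its other nonzero entries are at least $1/N$.

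Let $\Pi$ be the transition matrix of a sweep of $nm$ rounds. It is doubly stochastic, and $\Pi(X,X')\ge N^{-nm}$ for all neighbors $X,X'$. So it is irreducible, and every mean return time equals $|\mathcal V|\le N^{nm}$.

Let $T(X,X')$ be the expected number of sweeps needed to go from $X$ to $X'$. For neighbors, conditioning on the first sweep from $X'$ gives $|\mathcal V|\ge \Pi(X',X)\,T(X,X')$. Hence $T(X,X')\le N^{2nm}$. Any two lists in $\mathcal V$ are joined by a path of fewer than $|\mathcal V|$ steps. So an $\epsilon$-equilibrium list is reached within $N^{3nm}$ sweeps in expectation, and the next round stops the process. The expected number of periods is at most $(2m+4)(nmN^{3nm}+1)=N^{O(nm)}$. ■
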